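\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathsf{p}}

\begin{document}
\title{A sharp threshold for competitive portfolio selection\\ beyond the mean-variance criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents who have individual trading opportunities and evaluate their terminal wealth relative to the average, with competition weights in $(0,1]$ that are not all equal to one. Their criteria are mean-risk functionals or expected utilities on the real line, built from strictly convex, piecewise smooth loss functions. We find an explicit index $\Psi^*$ that depends only on the weights and on the ratio of the largest to the smallest curvature of each loss. If $\Psi^*<1$, there is exactly one Nash equilibrium in every market described by closed convex sets of square-integrable wealths under budget constraints. If $\Psi^*>1$, the same agents have several equilibria in one arbitrage-free market with random endowments, and no equilibrium in another. The second market uses private signals in general, but needs only three states and no signals if the agents are prudent. It follows that mean-variance is the only mean-risk criterion in this class for which existence, or uniqueness, holds for all markets and all weights. A single agent with an increasing utility makes each property fail in some market, however small the weights are. The borderline case $\Psi^*=1$ is not treated.
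\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{M} is tractable because it is quadratic. In continuous time, for instance, it leads to linear-quadratic control \cite{ZL}. For one investor this is mostly a convenience, since other concave criteria also give concave problems. When investors compare their wealth with that of their peers, concavity no longer guarantees that the problem has a solution, or only one.

This paper asks which preferences and which levels of competition guarantee a unique Nash equilibrium, whatever the market. The answer is an explicit threshold, and it singles out the MV criterion.

When all agents trade in the same market, preferences matter little. Espinosa and Touzi \cite{ET} solved the game for general utilities in a complete market, and B\"auerle and G\"oll \cite{BG} reduced it to single-agent problems in a common semimartingale market. See Tanana \cite{Ta} for multiplicative criteria. When trading opportunities differ, the competitors' wealth cannot be hedged, and the literature concentrates on special preferences. Exponential and power utilities are treated by Espinosa and Touzi \cite{ET}, Lacker and Zariphopoulou \cite{LZ}, Fu and Zhou \cite{FZ}, and Wang, Xu and Zhang \cite{WXZ}, and quadratic hedging games by Becherer, Hesse and Tangpi \cite{BHT}. Frei and dos Reis \cite{FR} showed that exponential investors with different constraints may have no equilibrium. For a different two-player game, governed by quadratic backward stochastic differential equations (BSDEs), Wang \cite{W} determined when an equilibrium exists for all bounded terminal payoffs.

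Our starting point is the MV game of Shao, Xu and Zhang \cite{SXZ}, in which each agent trades one stock with random coefficients. Their analysis turns on whether a constant $\Psi$ is below one. In our notation $\Psi$ is the mean $\bar\theta$ of the competition weights $\theta_i$. For $\Psi<1$ they obtain one equilibrium, none, or infinitely many, according to the solvability of a linear system, and they prove uniqueness for equal Sharpe ratios or deterministic coefficients. Their constant does not involve the market. This suggests looking for such a constant for general preferences.

Let $\kappa_i\in[1,\infty]$ be the ratio of the largest to the smallest curvature of the loss or utility of agent $i$, so that $\kappa_i=1$ for MV. We show that the right constant is
\[
\Psi^*=\sup_{\kappa_i^{-1}\le b_i^2\le\kappa_i}\ \frac1{2n}\left(\sum_{i=1}^n\theta_i+\sqrt{\sum_{i=1}^n\theta_ib_i\ \sum_{i=1}^n\frac{\theta_i}{b_i}}\ \right),
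\]
where the $b_i$ are positive. Under the assumptions of Section~\ref{sec:pf}, if $\Psi^*<1$ then every market has exactly one equilibrium. If $\Psi^*>1$, then some market has several and some market has none. For an even number of agents with a common weight $\theta$ and a common ratio $\kappa$, the dividing value is
\begin{equation}\label{eq:sym}
\theta=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.
\end{equation}
It is $1$ for MV, $3/4$ when shortfalls are penalized nine times as heavily as surpluses, and $0$ for every increasing utility in our class.

Below the threshold we use the monotonicity method of Rosen \cite{R}, which Ui \cite{U} extended to Bayesian games. The main work is the converse. It holds for each given family of preferences, and it concerns existence as well as uniqueness. If the losses are quadratic outside a bounded interval, finite markets of the kind we use always have an equilibrium, so the obstruction has to be infinite-dimensional. We build a market in which an equilibrium would give a measurable solution of an equation of Tsirelson's type \cite{Ts}. The use of a parity rule on a shift space to exclude measurable equilibria is due to Simon \cite{S} and Hellman \cite{H}; see also Simon and Tomkowicz \cite{ST}. Those games have finitely many actions and payoffs designed for the purpose. Here the preferences are prescribed, positions are unbounded, and the construction must work arbitrarily close to the threshold.

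Section~\ref{sec:pf} sets up the game and states the main theorem. Sections~\ref{sec:below} and \ref{sec:above} treat $\Psi^*<1$ and $\Psi^*>1$. Section~\ref{sec:ex} shows, for prudent agents, that the threshold already appears in markets with common information. Section~\ref{sec:con} collects the results in a table, and Appendix~\ref{app} selects the parameters of the main construction.

\section{Problem Formulation}\label{sec:pf}

There are $n\ge2$ agents, and a bar denotes the average over agents. If the terminal wealths are $X_1,\dots,X_n$, the relative wealth of agent $i$ is
\[
Z_i\triangleq X_i-\theta_i\bar X .
\]
The following assumption is in force throughout.

\begin{assmp}\label{ass}
The weights satisfy $\theta_i\in(0,1]$ and $\bar\theta<1$. Each agent has a loss function $\ell_i\in C^1(\R)$ with $\ell_i(0)=\ell_i'(0)=0$. Outside a finite set, $\ell_i$ is $C^2$ and $\ell_i''>0$.
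\end{assmp}

Points outside this finite set are called \emph{regular}. We treat two models at once. Either all agents use the mean-risk criterion (R), or all use the expected utility (U):
\begin{align*}
\text{(R)}\qquad V_i(Z)&\triangleq\E[Z]-\inf_{c\in\R}\E[\ell_i(Z-c)],\\
\text{(U)}\qquad V_i(Z)&\triangleq\E[U_i(Z)],\qquad U_i(z)\triangleq z-\ell_i(z).
\end{align*}
Criterion (R) is the optimized certainty equivalent \cite{BT} of $U_i$, which we do not require to be increasing. The loss $\gamma z^2/2$ gives the MV criterion $\E[Z]-\frac\gamma2\operatorname{Var}(Z)$. The loss $z+(e^{-\gamma z}-1)/\gamma$ gives the exponential certainty equivalent.

When the infimum in (R) is finite, it is attained, by Fatou's lemma and Jensen's inequality. We call the minimizer the \emph{center} of $Z$. In model (U) the center is $0$ by convention.

\begin{defn}\label{def:market}
A \emph{market} consists of a probability space and nonempty closed convex sets $\mathcal X_1,\dots,\mathcal X_n\subset L^2$ of attainable terminal wealths. Each set obeys a budget constraint: $\sup_{X\in\mathcal X_i}\E[\xi_iX]<\infty$ for some $\xi_i\in L^2$ with $\E[\xi_i]>0$.
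\end{defn}

\begin{defn}
A vector $(X_1,\dots,X_n)\in\prod_i\mathcal X_i$ is a \emph{Nash equilibrium} if, for every $i$, the value $V_i(X_i-\theta_i\bar X)$ is finite and cannot be increased by replacing $X_i$ with another element of $\mathcal X_i$.
\end{defn}

\begin{remark}
Take a Brownian model of any dimension, with bounded random coefficients and uniformly nondegenerate volatility. Let each agent trade her own stocks with square-integrable portfolios valued in a nonempty closed convex set. This is a market: the standard estimate for linear BSDEs bounds a difference of portfolios by the difference of terminal wealths, so $\mathcal X_i$ is closed, and $\xi_i$ is a state-price density. The model of \cite{SXZ} is included. Definition~\ref{def:market} also accommodates jumps, partial information and random endowments.
\end{remark}

Put $g_i\triangleq\ell_i'$, $a_i^{\min}\triangleq\inf\ell_i''$, $a_i^{\max}\triangleq\sup\ell_i''$, and
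\[
\kappa_i\triangleq a_i^{\max}/a_i^{\min}\in[1,\infty].
\]
Every difference quotient of $g_i$ is positive and lies in $[a_i^{\min},a_i^{\max}]$. For $b\in(0,\infty)^n$ define
\[
\Theta_\pm(b)\triangleq\frac1n\sum_{i=1}^n\theta_ib_i^{\pm1},\qquad
\Psi(b)\triangleq\frac12\Big(\bar\theta+\sqrt{\Theta_+(b)\Theta_-(b)}\Big),\qquad
t(b)\triangleq\sqrt{\frac{\Theta_+(b)}{\Theta_-(b)}},
\]
and let
\[
\Psi^*\triangleq\sup\{\Psi(b):\ \kappa_i^{-1}\le b_i^2\le\kappa_i\text{ for all }i\}.
\]
By the Cauchy--Schwarz inequality, $\Psi^*\ge\bar\theta$, with equality exactly when all $\kappa_i=1$. Also, $\Psi^*=\infty$ exactly when some $\kappa_i=\infty$. Otherwise the supremum is attained at a corner, because $\Theta_+\Theta_-$ is convex in $\log b$. For equal weights and ratios and even $n$, the best corner splits the agents in half. This gives \eqref{eq:sym}.

Our one-period counterexamples have the form
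\begin{equation}\label{eq:fair}
\mathcal X_i=\{F_i+\pi_iR_i:\ \pi_i\in L^2(\mathcal H_i)\},\qquad \E[R_i\mid\mathcal H_1\vee\dots\vee\mathcal H_n]=0.
\end{equation}
Here $F_i\in L^2$ is an endowment, $R_i$ is the bounded price increment of the stock of agent $i$, and the $\sigma$-field $\mathcal H_i$ is her signal. We call such a market \emph{fair}. It has no position limits, and it has no arbitrage even if all stocks and signals are pooled.

Since $\bar\theta<1$, the map $x\mapsto(x_i-\theta_i\bar x)_i$ is invertible on $\R^n$. We may therefore specify the endowments through the \emph{no-trade relative wealths} $B_i\triangleq F_i-\theta_i\bar F$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following hold in each of the models {\rm(R)} and {\rm(U)}.
\begin{enumerate}
\item Unique Equilibrium: If $\Psi^*<1$, every market has exactly one Nash equilibrium.
\item Several Equilibria: If $\Psi^*>1$, some fair market with finitely many states and no signals has at least three Nash equilibria.
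\item No Equilibrium: If $\Psi^*>1$, some fair market, in which all $V_i(B_i)$ are finite, has no Nash equilibrium.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Fix the losses $\ell_1,\dots,\ell_n$, and let the weights range over those in Assumption~\ref{ass}. The following are equivalent:
\begin{enumerate}
\item[(a)] for all weights, every market has at least one equilibrium;
\item[(b)] for all weights, every market has at most one equilibrium;
\item[(c)] all losses are quadratic, which in model {\rm(R)} means that all agents are MV investors.
\end{enumerate}
If one of the functions $U_i$ is increasing, then for every choice of weights there is a market with no equilibrium and a market with several.
\end{cor}

\begin{proof}
Under (c) we have $\Psi^*=\bar\theta<1$. If (c) fails and all weights equal $\theta$, then $\Psi^*=C\theta$ with $C\in(1,\infty]$, and this exceeds $1$ for some $\theta<1$. If $U_i$ is increasing, then $g_i\le1$. Hence $a_i^{\min}=0$ and $\Psi^*=\infty$.
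\end{proof}

\section{Solving the Nash Equilibrium for $\Psi^*<1$}\label{sec:below}

In this section $\Psi^*<1$, so $0<a_i^{\min}\le a_i^{\max}<\infty$ for all $i$. The index enters through the following inequality of Kantorovich type.

\begin{lemma}\label{lem:point}
There are constants $w_1,\dots,w_n>0$ and $\eps>0$ such that
\[
\sum_{i=1}^nw_ia_ix_i(x_i-\theta_i\bar x)\ge\eps|x|^2\qquad\text{for all }x\in\R^n\text{ and }a_i\in[a_i^{\min},a_i^{\max}].
\]
\end{lemma}

\begin{proof}
Take $w_i=\theta_i^{-1}(a_i^{\min}a_i^{\max})^{-1/2}$ and $b_i=\theta_iw_ia_i$, so that $\kappa_i^{-1}\le b_i^2\le\kappa_i$. Give $\R^n$ the inner product $\langle x,y\rangle=\frac1n\sum_i(b_i/\theta_i)x_iy_i$, and put $u_i=\theta_i$, $v_i=\theta_i/b_i$. The left side equals
\[
n\big(\langle x,x\rangle-\langle x,u\rangle\langle x,v\rangle\big).
\]
We have $\langle u,u\rangle=\Theta_+(b)$, $\langle v,v\rangle=\Theta_-(b)$ and $\langle u,v\rangle=\bar\theta$. The largest eigenvalue of the form $\langle x,u\rangle\langle x,v\rangle$ is therefore
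\[
\tfrac12\Big(\langle u,v\rangle+\sqrt{\langle u,u\rangle\langle v,v\rangle}\Big)=\Psi(b)\le\Psi^*.
\]
So $\eps=(1-\Psi^*)\min_iw_ia_i^{\min}$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\Pi Z=Z-\E[Z]$ in model (R) and $\Pi Z=Z$ in model (U). Put $H=\Pi L^2$.

Step 1. First-order conditions. Let $c_i(Z)$ be the center of $Z$, and set $Y_i(Z)\triangleq g_i(Z-c_i(Z))$. In model (R) the center is characterized by $\E[Y_i(Z)]=0$. In both models, then, $Y_i(Z)$ belongs to $H$ and depends only on $\Pi Z$. For $h\in L^2$,
\[
0\le V_i(Z)+\E[(1-Y_i(Z))h]-V_i(Z+h)\le\tfrac12a_i^{\max}\|h\|^2 .
\]
The first inequality follows from the convexity of $\ell_i$. The second follows by using $c_i(Z)$ as a trial center for $Z+h$. Thus $V_i$ is concave with gradient $1-Y_i$. Since $1-\theta_i/n>0$, a vector of attainable wealths is an equilibrium if and only if
\begin{equation}\label{eq:VI}
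\E[(1-Y_i(Z_i))(X-X_i)]\le0\qquad\text{for all }X\in\mathcal X_i\text{ and all }i.
\end{equation}

Step 2. Reduction to $H^n$. For $x\in H$ let
\[
\varphi_i(x)\triangleq\inf\{-\E[X]:X\in\mathcal X_i,\ \Pi X=x\},\qquad\inf\emptyset=+\infty .
\]
The budget constraint gives $\E[X]\le C(1+\|\Pi X\|)$ on $\mathcal X_i$. As $\mathcal X_i$ is closed and convex, $\varphi_i$ is proper, convex and lower semicontinuous. A finite infimum is attained at exactly one $X$.

With $x_i=\Pi X_i$, condition \eqref{eq:VI} says that $X_i$ attains $\varphi_i(x_i)$ and that $-Y_i(x_i-\theta_i\bar x)\in\partial\varphi_i(x_i)$. So equilibria correspond bijectively to solutions $x\in H^n$ of
\begin{equation}\label{eq:incl}
-\mathcal T(x)\in\partial\varphi(x),\qquad \mathcal T(x)_i\triangleq w_iY_i(x_i-\theta_i\bar x),\qquad\varphi(x)\triangleq\sum_iw_i\varphi_i(x_i).
\end{equation}

Step 3. Monotonicity. Take two points of $H^n$, and denote differences by $\Delta$. With $z_i=x_i-\theta_i\bar x$ we have $\Delta Y_i=a_i(\Delta z_i-\Delta c_i)$ for a random variable $a_i\in[a_i^{\min},a_i^{\max}]$. Since $\Delta c_i\,\E[\Delta Y_i]=0$, it follows that $\|\Delta Y_i\|^2\le a_i^{\max}\E[\Delta Y_i\Delta z_i]$. Hence $\mathcal T$ is Lipschitz, with some constant $L$.

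Choose $e\in\R^n$ with $e_i-\theta_i\bar e=\Delta c_i$, and put $y=\Delta x-e$. Then $\Delta Y_i=a_i(y_i-\theta_i\bar y)$. In model (U) we have $e=0$. In model (R) constants are orthogonal to $H$. In both cases Lemma~\ref{lem:point} gives
\[
\E[\Delta\mathcal T\cdot\Delta x]=\E\sum_iw_ia_iy_i(y_i-\theta_i\bar y)\ge\eps\|y\|^2\ge\eps\|\Delta x\|^2 .
\]

Step 4. Fixed point. For $\tau>0$, \eqref{eq:incl} is equivalent to $x=(\mathrm{Id}+\tau\partial\varphi)^{-1}(x-\tau\mathcal T(x))$. The proximal map $(\mathrm{Id}+\tau\partial\varphi)^{-1}$ is everywhere defined and nonexpansive. The right side thus has Lipschitz constant at most $(1-2\tau\eps+\tau^2L^2)^{1/2}$, which is below $1$ for small $\tau$. Banach's theorem gives exactly one solution.
\end{proof}

\section{Failure of Well-Posedness for $\Psi^*>1$}\label{sec:above}

From now on $\Psi^*>1$. We write
\[
G_i(y,z)\triangleq\tfrac12\big(g_i(y+z)-g_i(y-z)\big).
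\]
This function is odd and strictly increasing in $z$, with difference quotients in $[a_i^{\min},a_i^{\max}]$. At a regular point $h$,
\begin{equation}\label{eq:Glin}
G_i(h+u,z)=\ell_i''(h)z+o(|z|)\qquad\text{as }(u,z)\to0.
\end{equation}

\subsection{A market with several equilibria}

Call $b\in(0,\infty)^n$ \emph{interior} if, for each $i$, either $b_i=\kappa_i=1$ or $\kappa_i^{-1}<b_i^2<\kappa_i$. By continuity, some interior $b$ has $\Psi(b)>1$. Since $\Psi(1,\dots,1)=\bar\theta<1$, raising all coordinates to a suitable power in $(0,1)$ gives an interior $b$ with $\Psi(b)=1$. For this $b$ and $t=t(b)$, set
\begin{equation}\label{eq:x}
x_i^+\triangleq\frac{\theta_i}2\Big(1+\frac t{b_i}\Big),\qquad x_i^-\triangleq b_ix_i^+,\qquad z_i^\pm\triangleq x_i^\pm-\theta_i\bar x^\pm .
\end{equation}
Then $\bar x^+=1$ and $\bar x^-=t$, so
\begin{equation}\label{eq:z}
z_i^+=\frac{\theta_i}2\Big(\frac t{b_i}-1\Big),\qquad z_i^-=-b_iz_i^+ .
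\end{equation}

In a finite fair market without signals, concavity shows that positions $\pi\in\R^n$ form an equilibrium with centers $c_i$ if and only if, for all $i$,
\begin{equation}\label{eq:FOC}
\E[R_i\,g_i(Z_i-c_i)]=0,\qquad\text{and}\qquad
\begin{cases}\E[g_i(Z_i-c_i)]=0&\text{in (R)},\\ c_i=0&\text{in (U)}.\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If $\kappa_i>1$, choose regular points $h_i,h_i'$ with $\ell_i''(h_i)/\ell_i''(h_i')>\max(b_i^2,b_i^{-2})$. If $\kappa_i=1$, choose them arbitrarily.

With probability $1-\eps$ the market is in a quiet state where all $R_i=0$. Otherwise we draw independent signs $\zeta,\varsigma,\chi_1,\dots,\chi_n$. The first two are fair, and $\chi_i$ is positive with probability $p_i$. Set $R_i=\zeta x_i^{\varsigma}$. Set $B_i=h_i$ if $\chi_i=\varsigma$, and $B_i=h_i'$ otherwise.

Let every agent hold the position $\eta>0$. Then $\E[R_ig_i(Z_i)]/\eps$ is affine in $p_i$ and does not depend on $\eps$ or on the other $p_k$. For $p_i=1$ it equals
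\[
\tfrac12x_i^+G_i(h_i,\eta z_i^+)+\tfrac12x_i^-G_i(h_i',\eta z_i^-)=\tfrac12\eta x_i^+z_i^+\big(\ell_i''(h_i)-b_i^2\ell_i''(h_i')\big)+o(\eta).
\]
For $p_i=0$ the points $h_i$ and $h_i'$ are exchanged. If $\kappa_i=1$ or $z_i^+=0$, both values vanish exactly. Otherwise they have opposite signs for small $\eta$. Fix such an $\eta$, and choose each $p_i$ so that $\E[R_ig_i(Z_i)]=0$.

The range of $g_i$ contains a neighborhood of $0$. For small $\eps$ we can therefore choose $B_i$ in the quiet state so that $\E[g_i(Z_i)]=0$. By \eqref{eq:FOC}, $(\eta,\dots,\eta)$ is an equilibrium with centers $0$. The symmetry $\zeta\mapsto-\zeta$ shows that its negative is one too. Finally, $\E[R_ig_i(B_i-c)]=0$ for every $c$, so not trading is a third equilibrium.
\end{proof}

\subsection{A market with no equilibrium}

We split the agents into two groups and give them interlocking signals, so that the first-order conditions link the positions along a tree. We need two properties. Small positions must be amplified as they pass from a node to its descendants. The influence in the opposite direction must decay, even for large positions. The next lemma supplies parameters with both properties.

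Subscripts of $P$, $\Lambda$, $A$, $D$ and $\Gamma$ are read modulo $2$. Given a partition $P_0,P_1$ of the agents, numbers $\alpha_i>0$, a vector $K\in[0,\infty]^n$ and a pair $\Lambda\in(0,\infty)^2$, put
\[
\psi_i\triangleq\frac{K_i+\alpha_i\Lambda_j}{K_i+\alpha_i^2}\quad(i\in P_j),\qquad
A_j\triangleq\frac1n\sum_{i\in P_j}\theta_i\psi_i,\qquad
D_j\triangleq\frac1n\sum_{i\in P_j}\theta_i\frac{\alpha_i}{\Lambda_j}\psi_i,
\]
with $\psi_i=1$ if $K_i=\infty$. Let $\Gamma_j(K,\Lambda)\triangleq A_j+D_{j-1}$.

\begin{lemma}\label{lem:tune}
There are nonempty groups $P_0,P_1$, numbers $\alpha_i>0$, regular points $h_i,h_i'$, and pairs $\Lambda^\circ,\Lambda$ with $\Lambda_0^\circ\Lambda_1^\circ=1<\Lambda_0\Lambda_1$, such that for $j=0,1$,
\begin{gather}
\Gamma_j(K^\circ,\Lambda^\circ)>1,\qquad\text{where }K_i^\circ\triangleq\ell_i''(h_i)/\ell_i''(h_i'),\label{eq:amp}\\
\sup\{\Gamma_j(K,\Lambda):\ \kappa_i^{-1}\le K_i\le\kappa_i\text{ for all }i\}<1.\label{eq:damp}
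\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app}. The obstruction itself is a variant of Tsirelson's example \cite{Ts}. Let $\Sigma$ be the space of sequences $\omega=(\omega_0,\omega_1,\dots)$ of independent fair signs, and let $\vartheta\omega=(\omega_1,\omega_2,\dots)$.

\begin{lemma}\label{lem:ts}
Let $f:\R\to\R$ be odd and nondecreasing. Suppose that, for some $\eta,\delta>0$,
\begin{equation}\label{eq:f}
f(\eta)\ge\eta+\delta,\qquad f(x)\ge x-\delta/2\quad\text{for }0\le x\le\eta .
\end{equation}
Then no measurable $I:\Sigma\to\R$ satisfies $I(\omega)=\omega_0f(I(\vartheta\omega))+\delta$ almost surely.
\end{lemma}

\begin{proof}
Suppose that $I$ is a solution. If $|I(\vartheta\omega)|\ge\eta$, then $|I(\omega)|\ge\eta$ and $\operatorname{sgn}I(\omega)=\omega_0\operatorname{sgn}I(\vartheta\omega)$. By ergodicity, the event $\{|I|\ge\eta\}$ has probability $0$ or $1$.

If the probability is $1$, then $J=\operatorname{sgn}I$ satisfies $J(\omega)=\omega_0\cdots\omega_kJ(\vartheta^{k+1}\omega)$ for every $k$. Averaging over $\omega_k$ gives $\E[J\mid\omega_0,\dots,\omega_{k-1}]=0$. Letting $k\to\infty$ gives $J=0$, although $|J|=1$.

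If the probability is $0$, then $\|I\|_\infty\le\eta$. For almost every $\omega$, the equation and the bound $|I|\le\|I\|_\infty$ hold at both sequences $(\pm1,\omega)$. Choosing the first sign to agree with that of $I(\omega)$ gives
\[
\|I\|_\infty\ge f(|I(\omega)|)+\delta\ge|I(\omega)|+\delta/2 .
\]
This is impossible for almost every $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Fix the data of Lemma~\ref{lem:tune} and an even integer $N$ with $(\Lambda_0\Lambda_1)^{N/2}>2$. A number $\delta>0$ will be chosen in Step 4.

Step 1. The market. A \emph{node} is a pair $v=(j,\omega)\in\{0,\dots,N-1\}\times\Sigma$, and $j$ is its \emph{level}. Define its parent $\pa v$, its sign $e(v)$ and its load $d(v)$ by
\[
\big(\pa v,\ e(v),\ d(v)\big)\triangleq
\begin{cases}
\big((j-1,\omega),\ 1,\ 0\big),&j\ge1,\\
\big((N-1,\vartheta\omega),\ \omega_0,\ \delta\big),&j=0.
\end{cases}
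\]
The map $\pa$ preserves the uniform distribution on nodes. The set $\mathcal C(w)$ of children of a node $w$ has two elements at level $N-1$, and one element otherwise.

A state consists of a uniform node $v$, a fair sign $\zeta$ and a vector $q$, all independent. The vector $q$ takes every value in $\mathbb Q^n$ with positive probability. Its purpose is to offset the centers, which are not known in advance. If $v$ has level $j$, the data of agent $i$ are as follows.
\[
\begin{array}{c|c|c|c}
&\text{signal}&R_i&B_i\\\hline
i\in P_j&(v,q)&\zeta&q_i+h_i-\zeta\theta_id(v)\\
i\in P_{j-1}&(\pa v,q)&\zeta e(v)\alpha_i&q_i+h_i'-\zeta\theta_id(v)
\end{array}
\]
We let the probabilities of the values of $q$ decay so fast that $B_i\in L^2$ and $\E[\ell_i(B_i)]<\infty$. Since $|R_i|$ is bounded above and away from zero, the sets \eqref{eq:fair} are closed. Nobody observes $\zeta$, so the market is fair.

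An agent always sees a node $w$ whose level has the parity of her group. Given her signal, $v=w$ with probability $1/2$, and otherwise $v$ is uniform on $\mathcal C(w)$.

Step 2. Equilibrium equations. Suppose that there is an equilibrium, with centers $c\in\R^n$. Fix a value of $q$ and put $u=q-c$. Write $\pi_i(w)$ for the position at the signal $(w,q)$. For $v$ of level $j$ define
\begin{equation}\label{eq:m}
s(v)\triangleq\frac1n\sum_{i\in P_j}\alpha_i\pi_i(v),\qquad
m(v)\triangleq\frac1n\sum_{i\in P_j}\pi_i(v)+e(v)s(\pa v)+d(v).
\end{equation}
Then
\[
Z_i-c_i=\begin{cases}
h_i+u_i+\zeta\big(\pi_i(v)-\theta_im(v)\big),&i\in P_j,\\
h_i'+u_i+\zeta e(v)\big(\alpha_i\pi_i(\pa v)-\theta_ie(v)m(v)\big),&i\in P_{j-1}.
\end{cases}
\]

Trading does not change $\E[Z_i]$, so $\pi_i$ minimizes $\E[\ell_i(Z_i-c_i)]$, and the minimum is finite. Given a signal, only finitely many states are possible. The conditional loss is therefore a strictly convex, coercive $C^1$ function of the position. The equilibrium position is almost surely its minimizer. Otherwise the agent would gain by switching to the minimizer on a set where the minimizer is bounded. Differentiating and averaging over $\zeta$ gives, for almost every $w$ of level $j$ and all $i\in P_j$,
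\begin{multline}\label{eq:node}
G_i\big(h_i+u_i,\ \pi_i(w)-\theta_im(w)\big)\\
+\frac{\alpha_i}{|\mathcal C(w)|}\sum_{v\in\mathcal C(w)}G_i\big(h_i'+u_i,\ \alpha_i\pi_i(w)-\theta_ie(v)m(v)\big)=0 .
\end{multline}

Step 3. A deterministic problem on a tree. The descendants of a node of level $0$ form a rooted tree $\mathbb T$. Its shape, and the signs and loads below the root, do not depend on that node. Let $\chi(v)$ be the product of the signs on the path from the root to $v$, the root excluded. Multiply $m$, $\pi_i$ and $s$ by $\chi$, keeping the same letters. Since $G_i$ is odd and $\chi(v)=\chi(\pa v)e(v)$, equation \eqref{eq:node} becomes
\begin{multline}\label{eq:tree1}
G_i\big(h_i+u_i,\ \pi_i(w)-\theta_im(w)\big)\\
+\frac{\alpha_i}{|\mathcal C(w)|}\sum_{v\in\mathcal C(w)}G_i\big(h_i'+u_i,\ \alpha_i\pi_i(w)-\theta_im(v)\big)=0 .
\end{multline}
The formula for $s$ is unchanged. For $v$ at depth $k$, the formula for $m$ becomes
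\begin{equation}\label{eq:tree2}
m(v)=\frac1n\sum_{i\in P_k}\pi_i(v)+
\begin{cases}x,&k=0,\\ s(\pa v)+\chi(v)d(v),&k\ge1.\end{cases}
\end{equation}
Here $x$ stands for the last two terms of \eqref{eq:m} at the root. We now study this system with $x\in\R$, $\delta\ge0$ and $u\in\R^n$ as free parameters.

For any $m:\mathbb T\to\R$, equation \eqref{eq:tree1} determines $\pi_i(w)$ uniquely, because its left side is continuous and strictly increasing in $\pi_i(w)$ and changes sign. Let $\Phi m$ be the resulting right side of \eqref{eq:tree2}. Subtracting \eqref{eq:tree1} for two functions $m$ gives
\begin{equation}\label{eq:diff}
\Delta\pi_i(w)=\theta_i\,\frac{K_i\,\Delta m(w)+\alpha_i\sum_{v\in\mathcal C(w)}p_v\,\Delta m(v)}{K_i+\alpha_i^2}.
\end{equation}
The $p_v$ are positive and sum to one. The number $K_i$ is a difference quotient of $G_i$ divided by an average of such quotients, so $\kappa_i^{-1}\le K_i\le\kappa_i$. In particular, $\Phi$ preserves order.

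Put $\lambda_0=1$ and $\lambda_{k+1}=\Lambda_k\lambda_k$. Use the norm $\|m\|=\sup_v|m(v)|/\lambda_{k(v)}$, where $k(v)$ is the depth of $v$. By \eqref{eq:diff}, $|\Delta\pi_i(w)|\le\theta_i\psi_i\lambda_{k(w)}\|\Delta m\|$. Hence, at depth $k$,
\[
|\Delta\Phi m(v)|\le\lambda_k\,\|\Delta m\|\,\sup_K\Gamma_k(K,\Lambda).
\]
By \eqref{eq:damp}, $\Phi$ is a contraction, uniformly in the parameters. Since $\inf_k\lambda_k>0$, the system has exactly one solution of finite norm, and
\begin{equation}\label{eq:bound}
\|m\|\le C(|x|+\delta).
\end{equation}

Let $f_{\delta,u}(x)$ be the value of $s$ at the only node of depth $N-1$. It is nondecreasing in $x$, since $\Phi$ preserves order and increases with $x$. It is also odd. Indeed, exchanging the two subtrees rooted at depth $N$ reverses the sign of $\chi d$ at all positive depths. This exchange, followed by negation, turns the solution for $x$ into the solution for $-x$.

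Step 4. Amplification. We claim that, for some $\mu>1$,
\begin{equation}\label{eq:mu}
f_{\delta,u}(x)=\mu x+o(|x|+\delta)\qquad\text{as }(x,\delta,u)\to0.
\end{equation}
Consider the linear system obtained by replacing $G_i(h_i+u_i,z)$ with $\ell_i''(h_i)z$, and $G_i(h_i'+u_i,z)$ with $\ell_i''(h_i')z$. Step 3 applies to it with $K=K^\circ$. Its output at depth $N-1$ is linear in $(x,\delta)$ and odd in $x$, so it equals $\mu x$ for some $\mu$.

Now take any sequence of parameters tending to zero, and divide the parameters $x,\delta$ and the nonlinear solutions by $|x|+\delta$. By \eqref{eq:bound} and \eqref{eq:diff}, along a subsequence they converge at every node. By \eqref{eq:Glin}, the limit is a solution of finite norm of the linear system. Uniqueness for that system proves \eqref{eq:mu}.

To see that $\mu>1$, put $\lambda_0^\circ=1$ and $\lambda_{k+1}^\circ=\Lambda_k^\circ\lambda_k^\circ$. This sequence has period two, and we regard it as a function on $\mathbb T$. In the linear system, $m=\lambda^\circ$ produces $s=x^\circ$ at all odd depths, where $x^\circ>0$ is the value of $D_1$ at $(K^\circ,\Lambda^\circ)$. With $x=x^\circ$ and $\delta=0$, condition \eqref{eq:amp} gives
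\[
\Phi\lambda^\circ=\Gamma_k(K^\circ,\Lambda^\circ)\lambda_k^\circ>\lambda_k^\circ\qquad\text{at depth }k.
\]
Iterating $\Phi$ shows that the fixed point exceeds $\lambda^\circ$ at every node. As $N-1$ is odd, \eqref{eq:diff} gives $\mu x^\circ>x^\circ$.

Put $\eps=\min\{1/2,(\mu-1)/3\}$. Choose $\eta>0$ so that the error in \eqref{eq:mu} is at most $\eps(|x|+\delta)$ whenever $|x|,\delta,|u|\le\eta$. Set $\delta=\eps\eta$. Then, for $|u|\le\eta$ and $0\le x\le\eta$,
\[
f_{\delta,u}(x)\ge(1+2\eps)x-\delta/2 .
\]
So $f_{\delta,u}$ satisfies \eqref{eq:f} for all $|u|\le\eta$. This choice of $\delta$ does not refer to any equilibrium, and it completes the definition of the market.

Step 5. The contradiction. Return to the supposed equilibrium and to the functions in \eqref{eq:m}. Choose $q\in\mathbb Q^n$ with $|q-c|\le\eta$. The function $m$ is integrable over the nodes, because positions are square-integrable and this $q$ has positive probability.

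The node $(0,\omega)$ has $2^{\lfloor k/N\rfloor}$ descendants at depth $k$. If $\omega$ is random and one of them is chosen uniformly, the result is uniform on its level. By the choice of $N$,
\[
\E\sum_{v\text{ descendant of }(0,\omega)}\frac{|m(v)|}{\lambda_{k(v)}}\le C\sum_{k\ge0}\frac{2^{k/N}}{\lambda_k}<\infty .
\]
Thus, for almost every $\omega$, the function $\chi m$ has finite norm on the tree rooted at $(0,\omega)$. It solves \eqref{eq:tree1}--\eqref{eq:tree2} there, with $x$ equal to
\[
I(\omega)\triangleq\omega_0\,s(N-1,\vartheta\omega)+\delta .
\]
Uniqueness in Step 3 gives $s(N-1,\omega)=f_{\delta,u}(I(\omega))$. Hence $I(\omega)=\omega_0f_{\delta,u}(I(\vartheta\omega))+\delta$ almost surely, contrary to Lemma~\ref{lem:ts}.
\end{proof}

\begin{remark}
Infinitely many states are necessary in general. Suppose that $g_i(z)-\gamma_iz$ is bounded for each $i$ and some $\gamma_i>0$. In a finite fair market, the first-order conditions for the gains and centers are then a bounded continuous perturbation of a square linear system. That system is invertible, by Theorem~\ref{thm:main}(1) for quadratic losses. Brouwer's theorem gives an equilibrium, although $\Psi^*$ may be arbitrarily large.
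\end{remark}

\begin{remark}
In the market above, each agent's space of gains is the closed span of countably many bounded payoffs. The example can therefore also be read as a market with no signals and countably many assets per agent.
\end{remark}

\section{Examples: Prudent Agents}\label{sec:ex}

For many criteria, the failures occur in familiar markets with common information, at the same threshold.

\begin{assmp}\label{ass:pr}
Every agent is prudent: $U_i'$ is convex, or equivalently $g_i$ is concave.
\end{assmp}

This covers MV, exponential utility, and the weighted quadratic losses $\frac\gamma2\big((z^+)^2+\kappa(z^-)^2\big)$ with $\kappa\ge1$. Since $g_i(0)=0$, concavity gives
\begin{equation}\label{eq:conc}
\tau g_i(y)\le g_i(\tau y)\quad(0\le\tau\le1),\qquad g_i(|y|)\le|g_i(y)|.
\end{equation}

\begin{lemma}\label{lem:pr}
Under Assumption~\ref{ass:pr}, let $p\in(0,1)$, and let $K=1$ or $1<K<\kappa_i$. There is a constant $C$ such that $pg_i(y)+(1-p)g_i(y')=g_i(y^0)$ implies
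\[
Kpy+(1-p)y'\ge-C(1+|y^0|).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $py+(1-p)y'\ge y^0$, which settles $K=1$. For $K>1$, choose $\tau\in(0,p)$ and $a,a'\in(a_i^{\min},a_i^{\max})$ with $(p-\tau)a=Kpa'$. If $\tau y\ge-|y^0|$, the Jensen bound again suffices. Otherwise $\tau g_i(y)\le g_i(\tau y)\le g_i(y^0)$, so
\[
(p-\tau)g_i(y)+(1-p)g_i(y')\ge0 .
\]
Concavity gives $g_i(y)\le ay+C$ and $g_i(y')\le a'y'+C$. Substitute these bounds and divide by $a'$.
\end{proof}

\begin{thm}\label{thm:three}
Assume Assumption~\ref{ass:pr} and $\Psi^*>1$. Then some fair market with three states and no signals has no Nash equilibrium.
\end{thm}

\begin{proof}
Take an interior $b$ with $\Psi(b)>1$. The states $+,-,0$ have probabilities proportional to $\eps,\eps,1$. In these states let
\[
R_i=\big(1,\ b_i,\ -\eps(1+b_i)\big),\qquad B_i=(-\theta_i\delta,\ -\theta_i\delta,\ 0).
\]
Suppose that $\pi$ is an equilibrium. Let $y_i^+,y_i^-,y_i^0$ be the values of $Z_i-c_i$. Put $r_i=(1,b_i)^\top$ and
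\[
m=(m^+,m^-)^\top\triangleq\frac1n\sum_i\pi_ir_i+\delta(1,1)^\top,\qquad L\triangleq1+\eps(|\pi|+\delta).
\]
Then $y_i^+=\pi_i-\theta_im^+-c_i$ and $y_i^-=b_i\pi_i-\theta_im^--c_i$. By \eqref{eq:FOC},
\begin{equation}\label{eq:three}
g_i(y_i^+)+b_ig_i(y_i^-)=(1+b_i)g_i(y_i^0).
\end{equation}
Below, the constants $C$ do not depend on $\pi$, on $\delta>0$, or on small $\eps$.

We first show that $|y_i^0|+|c_i|\le CL$. In state $0$ we have $|Z_i|\le C\eps|\pi|$, so it suffices to bound $y_i^0$. In model (U) this is immediate. In model (R) we also have $g_i(y_i^0)=-\eps(g_i(y_i^+)+g_i(y_i^-))$. Inserting this in \eqref{eq:three} shows that $g_i(y_i^+)$ and $g_i(y_i^-)$ either both vanish or have opposite signs and comparable sizes. So $y^*=\max(y_i^+,y_i^-)$ satisfies $0\le y^*\le|y_i^+-y_i^-|\le C(|\pi|+\delta)$. By \eqref{eq:conc},
\[
g_i(|y_i^0|)\le C\eps g_i(y^*)\le g_i(C\eps y^*),
\]
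which gives the bound.

Apply Lemma~\ref{lem:pr} to \eqref{eq:three}, exchanging the states $+$ and $-$ if $b_i<1$. For $K_i\in\{1,b_i^2\}$ we get $K_iy_i^++b_iy_i^-\ge-CL$, and hence
\begin{equation}\label{eq:low}
\pi_i\ge\theta_i\frac{K_im^++b_im^-}{K_i+b_i^2}-CL .
\end{equation}

Take $K_i=1$. Then $m\ge M_1m-CL$ coordinatewise, where $M_1=\frac1n\sum_i\theta_ir_ir_i^\top/|r_i|^2$. This matrix has nonnegative entries and norm at most $\bar\theta<1$. Hence $m\ge-CL$, and \eqref{eq:low} gives $\pi_i\ge-CL$.

Now take $K_i=b_i^2$. Then
\[
m\ge\frac12\begin{pmatrix}\bar\theta&\Theta_-(b)\\ \Theta_+(b)&\bar\theta\end{pmatrix}m-CL .
\]
With $t=t(b)$, this matrix has the left eigenvector $(t,1)$ for the eigenvalue $\Psi(b)>1$. Therefore
\[
\frac1n\sum_i(t+b_i)\pi_i+(t+1)\delta=tm^++m^-\le CL .
\]
Together with $\pi_i\ge-CL$, this yields $|\pi|+\delta\le C+C\eps(|\pi|+\delta)$. That is impossible when $\eps<1/(2C)$ and $\delta>2C$.
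\end{proof}

When the curvature ratios are finite, the threshold for uniqueness is also attained with continuous prices and constant coefficients.

\begin{thm}\label{thm:BS}
Assume Assumption~\ref{ass:pr} and $1<\Psi^*<\infty$. Let $W$ be a three-dimensional Brownian motion on $[0,T]$, whose filtration $(\mathcal F_t)$ is observed by all agents. There are constant vectors $\sigma_i\ne0$ and endowments $F_i\in L^2(\mathcal F_T)$ with the following property. If the interest rate is zero and agent $i$ trades the stock $\mathrm dS_i=S_i\,\sigma_i\cdot\mathrm dW$ with square-integrable portfolios, then there are at least two Nash equilibria.
\end{thm}

\begin{proof}
Take $b$, $x^\pm$ and $z^\pm$ as in \eqref{eq:x}. Since $b$ is interior, for small $\varrho>0$ there are constants $a_i^\pm$ with
\begin{equation}\label{eq:orth}
a_i^+(1-\varrho b_i)=a_i^-b_i(b_i-\varrho).
\end{equation}
We take them in $(a_i^{\min},a_i^{\max})$ if $\kappa_i>1$, and equal to the constant $\ell_i''$ if $\kappa_i=1$. Let $W^+=W^1$ and $W^-=-\varrho W^1+\sqrt{1-\varrho^2}\,W^2$. Define $\sigma_i$ by $\sigma_i\cdot W=x_i^+W^++x_i^-W^-$.

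Step 1. A portfolio. For $t<T$ let $M_t^\pm=\int_0^t(T-s)^{-1/2}\dd W_s^\pm$ and $Q_t=\int_0^t(T-s)^{-1}\dd s$. Put
\[
\tau\triangleq\inf\{t\in[T/2,T):M_t^+M_t^-\le0\}\wedge T .
\]
On $\{\tau>T/2\}$, the process $M^+M^-+\varrho Q$ stopped at $\tau$ is a nonnegative local martingale on $[T/2,T)$. Hence $\E[Q_\tau]<\infty$. So $\tau<T$ almost surely, and the portfolio $\pi(t)=(T-t)^{-1/2}\mathbf 1_{\{t\le\tau\}}$ is square-integrable.

If all agents invest the amount $\pi$, then $Z_i=B_i+\Delta_i$, where $\Delta_i\triangleq z_i^+M_\tau^++z_i^-M_\tau^-$. Define
\[
y_i\triangleq a_i^+z_i^+M_\tau^++a_i^-z_i^-M_\tau^- .
\]
The two terms of $\Delta_i$ have a nonnegative product, because $z_i^+z_i^-\le0$ and $M_\tau^+M_\tau^-\le0$. Thus $y_i=a_i\Delta_i$ for a random $a_i$ between $a_i^+$ and $a_i^-$. By \eqref{eq:z} and \eqref{eq:orth},
\[
a_i^+z_i^+(x_i^+-\varrho x_i^-)+a_i^-z_i^-(x_i^--\varrho x_i^+)=0 .
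\]
So the martingale $\E[y_i\mid\mathcal F_t]$ has zero covariation with $S_i$.

Step 2. The endowments. We construct $B_i\in L^2$ with
\begin{equation}\label{eq:B}
\E[g_i(B_i)\mid\mathcal F_\tau]=0,\qquad\E[g_i(B_i+\Delta_i)\mid\mathcal F_\tau]=y_i .
\end{equation}
If $\kappa_i=1$ or $\Delta_i=0$, take $B_i=0$. Otherwise let $\nu^\pm$ put mass $1-\eps$ at $\pm(L+|\Delta_i|)$, and mass $\eps$ at the point that makes $\int g_i\dd\nu^\pm=0$. Since $g_i$ is bi-Lipschitz, this point exists and is $O(1+|\Delta_i|)$ for fixed constants $L$ and $\eps$.

The number $\Delta_i^{-1}\int g_i(\cdot+\Delta_i)\dd\nu^\pm$ is an average of difference quotients of $g_i$. As $L\to\infty$ and $\eps\to0$, it tends to $a_i^{\min}$ for $\nu^+$ and to $a_i^{\max}$ for $\nu^-$, uniformly in $\Delta_i$. Fix $L$ and $\eps$ so that $a_i^\pm$ always lie strictly between the two numbers. Then exactly one mixture of $\nu^+$ and $\nu^-$ gives the value $a_i$.

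Generate $B_i$ with this conditional law, by a quantile transform of $(W_T^3-W_\tau^3)/\sqrt{T-\tau}$. This variable is standard normal and independent of $\mathcal F_\tau$, so \eqref{eq:B} holds.

Step 3. Verification. Let $Z_i=B_i$ for all $i$, or $Z_i=B_i+\Delta_i$ for all $i$. In both cases the martingale $\E[g_i(Z_i)\mid\mathcal F_t]$ starts at $0$. It has zero covariation with $S_i$ before $\tau$, by \eqref{eq:B} and Step 1. After $\tau$ it is driven by $W^3$ alone. Hence the center of $Z_i$ is $0$, and $g_i(Z_i)$ is orthogonal to all trading gains of agent $i$. This proves \eqref{eq:VI}, whose derivation used only $\kappa_i<\infty$. So $(0,\dots,0)$ and $(\pi,\dots,\pi)$ are both equilibrium portfolios, and their terminal wealths differ.
\end{proof}

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{ass}, existence in all markets and uniqueness in all markets have the same threshold, $\Psi^*=1$. It depends on preferences only through the curvature ratios. It reduces to the threshold $\Psi=1$ of \cite{SXZ} exactly when all losses are quadratic. Table~\ref{tab} summarizes the results.

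\begin{table}[ht]
\centering
\caption{Nash equilibria on the two sides of the threshold}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
\textbf{Index}&\textbf{Agents}&\textbf{Market}&\textbf{Equilibria}\\\hline
$\Psi^*<1$&any&every market&exactly one\\\hline
$\Psi^*>1$&any&some finite market&at least three\\\hline
$\Psi^*>1$&any&some market with signals&none\\\hline
$\Psi^*>1$&prudent&some three-state market&none\\\hline
$1<\Psi^*<\infty$&prudent&some Black--Scholes market&at least two\\\hline
\end{tabular}
\end{table}

All our counterexamples use random endowments. We have not treated $\Psi^*=1$. We also do not know whether existence fails for every $\Psi^*>1$ within Brownian markets with common information.

\appendix
\section{Proof of Lemma~\ref{lem:tune}}\label{app}

Step 1. The groups. Let $k_i=\sqrt{\kappa_i}$ if $\kappa_i<\infty$. For the other agents choose finite $k_i>1$, so large that the maximum of $\Psi$ on $\prod_i[k_i^{-1},k_i]$ exceeds $1$. Let $b$ be a maximizer and $t=t(b)$.

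The function $\Theta_+\Theta_-$ is strictly convex in each $\log b_i$, and its derivative in that variable has the sign of $b_i-t$. So if $k_i>1$, then either $b_i=k_i>t$ or $b_i=k_i^{-1}<t$. Put
\[
P_0=\{i:b_i\ge t\},\qquad P_1=\{i:b_i<t\},\qquad\Lambda^\circ=(t,1/t).
\]
For $i\in P_j$ we have $k_i\ge\Lambda_j^\circ$, with strict inequality if $\kappa_i>1$. For $\beta\in[0,1]^2$ define
\[
\alpha_i=(\Lambda_j^\circ)^{1-\beta_j}k_i^{\beta_j}\in[\Lambda_j^\circ,k_i],\qquad i\in P_j .
\]

Step 2. A gain slightly above one. For $\alpha_i\ge\Lambda_j$, the formula
\begin{equation}\label{eq:psi}
\psi_i=1-\frac{\alpha_i^2}{K_i+\alpha_i^2}\Big(1-\frac{\Lambda_j}{\alpha_i}\Big)
\end{equation}
shows that $\psi_i\le1$, and that $\psi_i$ is nonincreasing in $\alpha_i$ and nondecreasing in $K_i$. At $\beta=(1,1)$, $K_i=k_i^2$ and $\Lambda=\Lambda^\circ$, we have $\psi_i=\frac12(1+\Lambda_j^\circ/k_i)$. Therefore
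\[
\Gamma_0=\frac1{2n}\sum_i\theta_i\Big(1+\frac t{b_i}\Big)=\Psi(b),\qquad
\Gamma_1=\frac1{2n}\sum_i\theta_i\Big(1+\frac{b_i}t\Big)=\Psi(b).
\]

Write $\kappa=(\kappa_1,\dots,\kappa_n)$, and regard $\Gamma_j(\kappa,\Lambda^\circ)$ as a continuous function of $\beta$. By the monotonicity just noted, it is at least $\Psi(b)>1$ on the side $\beta_{j-1}=1$ of the square. It is at most $\bar\theta<1$ on the opposite side $\beta_{j-1}=0$. For each small $\eps>0$, the Poincar\'e--Miranda intermediate value theorem gives a point $\beta^\eps$ at which
\[
\Gamma_0(\kappa,\Lambda^\circ)=\Gamma_1(\kappa,\Lambda^\circ)=1+\eps .
\]

Let $\beta^*$ be a limit point of $\beta^\eps$ as $\eps\to0$. At $\beta^*$ both values equal $1>\bar\theta$. Hence each group $P_j$ contains an agent with $\alpha_i>\Lambda_j^\circ$, since otherwise $\Gamma_{j+1}\le\bar\theta$. In particular $\beta_j^*>0$. So at $\beta^*$ we have $\alpha_i>\Lambda_j^\circ$ for every $i\in P_j$ with $\kappa_i>1$. By \eqref{eq:psi}, for all $(\beta,\Lambda)$ near $(\beta^*,\Lambda^\circ)$, the supremum in \eqref{eq:damp} equals $\Gamma_j(\kappa,\Lambda)$.

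Step 3. The pair $\Lambda$. At $\beta=\beta^*$, $K=\kappa$ and $\Lambda=\Lambda^\circ$, put
\[
A_j'\triangleq\frac{\partial A_j}{\partial\log\Lambda_j}=\frac1n\sum_{i\in P_j}\theta_i\frac{\alpha_i\Lambda_j^\circ}{\kappa_i+\alpha_i^2},\qquad
D_j'\triangleq-\frac{\partial D_j}{\partial\log\Lambda_j}=\frac1n\sum_{i\in P_j}\theta_i\frac{\alpha_i\kappa_i/\Lambda_j^\circ}{\kappa_i+\alpha_i^2}.
\]
Terms with $\kappa_i=\infty$ are read as limits. On $P_j$ we have $\kappa_i\ge\alpha_i^2\ge(\Lambda_j^\circ)^2$, and the last inequality is strict for at least one agent. Thus $D_j'>A_j'\ge0$.

Let $\Lambda_j=\Lambda_j^\circ\exp(\tau/D_j')$. The derivative of $\Gamma_j(\kappa,\Lambda)$ at $\tau=0$ is $A_j'/D_j'-1<0$. For a small $\tau>0$ we therefore have $\Lambda_0\Lambda_1>1$, and \eqref{eq:damp} holds at $\beta^*$. By continuity, it also holds at some $\beta^\eps$ close to $\beta^*$. Fix this $\beta^\eps$.

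Since $\Gamma_j(\kappa,\Lambda^\circ)=1+\eps$ there, \eqref{eq:amp} holds once the regular points $h_i,h_i'$ are chosen with $K_i^\circ$ close enough to $\kappa_i$ in $[0,\infty]$. \qed

\end{document}
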